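\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{fullpage}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cC}{\mathcal C}
\newcommand{\cF}{\mathcal F}
\newcommand{\cH}{\mathcal H}
\newcommand{\cM}{\mathcal M}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\ind}{\mathsf{Ind}}
\newcommand{\Time}{\mathsf{Time}}
\newcommand{\Val}{\mathsf{Val}}
\newcommand{\poly}{\mathsf{poly}}
\newcommand{\polylog}{\mathsf{polylog}}
\newcommand{\softmax}{\mathsf{softmax}}
\newcommand{\Ent}{\mathsf H}
\newcommand{\D}{\mathsf D}
\newcommand{\be}{\mathbf e}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[1]{\langle #1\rangle}

\title{Hardness and Pseudoentropy Are Equivalent\\ Exactly for Efficiently Approximable Entropies}
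\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hu and Vadhan (2025) showed that one efficient simulator can witness the equivalence between hardness and pseudoentropy for a whole family of entropy notions. They assume that the convex functions defining these notions have bounded, efficiently computable subgradients, and they show by example that the efficiency assumption cannot simply be dropped.

We determine the exact condition in the nonuniform setting. Their simulator theorem holds, with polynomial dependence on the alphabet size, for every family of bounded convex functions whose \emph{values} can be approximated by polynomial-size circuits. The subgradients may be unbounded or exponentially hard to compute. The conclusion is also stronger. It holds for every choice of subgradients, it survives small perturbations of the simulator, and the number of calls to the distinguishers does not depend on the permitted entropy loss. The reverse direction holds for a perturbation-robust form of the Bregman divergence, and we show that it fails for the ordinary form at this level of generality.

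The condition is also necessary. For every individual entropy notion, each of the two directions by itself implies that the entropy can be approximated by polynomial-size circuits.
\end{abstract}

\section{Introduction}

\subsection{Background on Pseudoentropy Characterizations}

A label that is hard to predict tends to look random. Yao~\cite{Yao82} made this precise for labels that cannot be predicted better than by guessing, and Impagliazzo's Hardcore Lemma~\cite{Imp95} treats mildly unpredictable bits. Vadhan and Zheng~\cite{VZ12,Zhe14} considered pairs $(X,Y)$ in which $Y$ ranges over $L=\poly(n)$ labels. They proved that the extra entropy that $Y$ appears to have given $X$ equals the error of the best efficient model of $Y$ given $X$.

Such a statement can be formulated for any convex function $\varphi$ on label distributions. The entropy $\Ent_\varphi(Y|X)$ is the average of $-\varphi$ over the conditional distributions of $Y$, and the error of a model is measured by the Bregman divergence $\D_\varphi$. Zheng~\cite{Zhe14} proved the equivalence for a class of differentiable, strictly convex functions. Casacuberta, Dwork, and Vadhan~\cite{CDV24} derived characterizations from multicalibration, at a cost exponential in $L$. Our starting point is the following theorem.

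\begin{theorem}[Hu and Vadhan~\cite{HV25}, informally stated]\label{thm:hv-informal}
Let $\Phi$ be a family of convex functions whose subgradients are bounded and can be approximated by polynomial-size circuits. Up to inverse-polynomial errors, the following hold for every $(X,Y)$.
\begin{enumerate}
\item There is an efficient simulator $Z$ such that $(X,Z)$ is indistinguishable from $(X,Y)$ and
\[
\Ent_\varphi(Z|X)-\Ent_\varphi(Y|X)\ge \D_\varphi((X,Y)\|(X,Z))\quad\text{for all }\varphi\in\Phi.
\]
\item For each $\varphi\in\Phi$, no indistinguishable pair gains more entropy than the divergence from $(X,Y)$ to the best efficient model.
\end{enumerate}
\end{theorem}

Both hypotheses are restrictive. Boundedness fails for Shannon entropy, which receives a separate argument in~\cite{HV25}, and for the Tsallis and R\'enyi entropies of order below one. Computability is fragile, since an exponentially small change to $\varphi$ can make its subgradients exponentially hard to approximate (Section~\ref{sec:examples}). On the other hand, Hu and Vadhan construct a convex function for which simulators need size $2^{\Omega(L)}$. These results leave open which entropy notions obey Theorem~\ref{thm:hv-informal}.

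\subsection{Our Contributions}

We answer this question for nonuniform circuits.

\begin{theorem}[Informal statement of Theorem~\ref{thm:iff}]\label{thm:iff-informal}
Let $\varphi$ be any convex function on distributions over polynomially many labels, scaled to take values in $[0,1]$. The following are equivalent, up to inverse-polynomial errors.
\begin{enumerate}
\item Polynomial-size circuits can approximate $\varphi$ away from the boundary of the simplex.
\item Every $(X,Y)$ has an efficient simulator whose entropy gain is at least its divergence.
\item Every $(X,Y)$ has an efficient simulator that does not lose entropy.
\item For every $(X,Y)$, the pseudoentropy gap is at most the robust divergence of every efficient model.
\end{enumerate}
\end{theorem}

The \emph{robust divergence} of a model is the largest Bregman divergence obtainable by perturbing its output slightly. The results behind Theorem~\ref{thm:iff-informal} have the following features.

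\begin{itemize}
\item \textbf{No assumption on subgradients.} Theorem~\ref{thm:main} gives one polynomial-size simulator for all functions whose values can be approximated within a given polynomial circuit size. At the polynomial level, this hypothesis is strictly weaker than that of Theorem~\ref{thm:hv-informal}.

\item \textbf{A stronger conclusion.} The entropy gain of our simulator is at least its robust divergence, and hence at least its Bregman divergence for every choice of subgradients. With distinguishing advantage $\eps$ and entropy loss $\delta$, the simulator calls $O(\eps^{-2}\log L)$ distinguishers. The theorem of~\cite{HV25} gives $O(\min\{\eps,\delta\}^{-2}\log L)$ calls.

\item \textbf{Necessity for every entropy.} Theorem~\ref{thm:necessity} turns either direction of the characterization into a circuit that evaluates $\varphi$. Thus our hypothesis cannot be weakened by more than a polynomial. For small errors, this also raises the $2^{\Omega(L)}$ lower bound of~\cite{HV25} to $(1/\eps)^{\Omega(L)}$.

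\item \textbf{Standard entropies need no hypothesis.} One polynomial-size simulator serves all convex functions of the form $G(\sum_y f_y(v_y))$ with $G$ monotone, even if $G$ and the $f_y$ are uncomputable (Corollary~\ref{cor:standard}).
\end{itemize}

We do not treat the uniform setting of~\cite{HV25}. Also, the part of our size bound that is independent of the distinguishers is a larger polynomial than theirs, so their bound can be smaller when bounded subgradients are cheap to compute.

\paragraph{Related work and borrowed ideas.}
We build on the Enhanced Regularity/Leakage-Simulation Lemma of~\cite{HV25}, which descends from~\cite{TTV09,JP14,DKRRY21}, and on their reduction of the entropy inequality to a calibration condition. Separate accuracies for calibration and indistinguishability appear, for binary labels, in Dwork and Tankala~\cite{DT25}. Estimating subgradients by finite differences at a random nearby point is a technique of Lee, Sidford, and Vempala~\cite{LSV18}, who build on Bubeck and Eldan~\cite{BE16}. Replacing the coins of a predictor by a hash of its input, or by one seed per cell of a partition, appears in~\cite{CNG19,NR26}.

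Gopalan, Prabhakaran, and Tankala~\cite{GPT26} recently characterized pseudoentropy through maximum-entropy duality. They measure hardness by the generalized linear loss of a combination of distinguishers, whereas we follow~\cite{HV25} in asking for an efficiently computed label distribution. Our necessity proof uses duality of this kind, as in~\cite{VZ12,Zhe14,GPT26}. It also uses the minimax-and-sampling argument familiar from~\cite{Imp95} and reductions between convex oracles in the spirit of~\cite{GLS88,LSV18}.

\section{Technical Overview}

\subsection{Notation}

We adopt the functional notation of~\cite{HV25}. For $L\ge2$, let $\Delta_L$ be the probability simplex in $\R^L$, with vertices $\be_1,\dots,\be_L$. A pair $(X,Y)$ is described by the distribution $\mu$ of $X$ on $\{0,1\}^n$ and the conditional distribution $g^*:\{0,1\}^n\to\Delta_L$ of $Y$. For vector-valued functions on $\{0,1\}^n$, write $\ip{g,f}=\E_{x\sim\mu}\ip{g(x),f(x)}$.

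Circuits are Boolean with fan-in two, size includes input and output gates, and numbers are written in binary fixed point. There are $2^{O(T\log T)}$ circuits of size at most $T$. The class $\Time(T)$ contains the functions $\{0,1\}^n\to\Delta_L$ computed by such circuits. The class $\ind(g^*;T,\eps)$ contains all $s:\{0,1\}^n\to\Delta_L$ with $|\ip{s-g^*,f}|\le\eps$ for every $f:\{0,1\}^n\to[-1,1]^L$ of size at most $T$.

For convex $\varphi:\Delta_L\to\R$, let $\partial\varphi(v)$ be the set of subgradients at $v$. Given a choice $\nabla\varphi(v)\in\partial\varphi(v)$, put
\[
\Ent_\varphi(g)=-\E_{x\sim\mu}\varphi(g(x)),\qquad
\D_\varphi(u\|v)=\varphi(u)-\varphi(v)-\ip{u-v,\nabla\varphi(v)}.
\]
Divergences between functions are averages over $x\sim\mu$. A real-valued convex function on a simplex is bounded, so requiring $\varphi:\Delta_L\to[0,1]$ only fixes the unit in which entropy is measured.

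\begin{definition}[Value complexity]
For a power of two $N\ge L$, let $G_N$ be the set of points of $\Delta_L$ whose coordinates are positive multiples of $1/N$. A circuit $C$ \emph{$N$-approximates} $\varphi$ if $|C(v)-\varphi(v)|\le1/N$ for all $v\in G_N$. The least size of such a circuit is $\Val_N(\varphi)$.
\end{definition}

\begin{definition}[Robust divergence]
For $\kappa>0$ and $u,v\in\Delta_L$, let
\[
\D^\kappa_\varphi(u\|v)=\sup_{w,h}\ \bigl(\varphi(u)-\varphi(w)-\ip{u-w,h}\bigr)\in[0,\infty],
\]
where $w\in\Delta_L$ has positive coordinates, $\|w-v\|_1\le\kappa$, and $h\in\partial\varphi(w)$.
\end{definition}

Collecting subgradients over a ball goes back to Goldstein~\cite{Gol77}. The robust divergence is nondecreasing in $\kappa$. If $v$ has positive coordinates, then $\D^\kappa_\varphi(u\|v)\ge\D_\varphi(u\|v)$ for every choice of subgradient.

For comparison, here are the parameters of~\cite{HV25}. If the subgradients lie in $[-1,1]^L$ and can be computed within $\ell_\infty$ error $\eps/4$ in size $T_\Phi$, they obtain $s\in\ind(g^*;T,\eps)$ of size
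\[
O\bigl((T+T_\Phi)\eps^{-2}\log L\bigr)+L\cdot\poly(1/\eps,\log L)
\]
with $\Ent_\varphi(s)-\Ent_\varphi(g^*)\ge\D_\varphi(g^*\|s)-\eps$ for all $\varphi\in\Phi$.

\subsection{Formal Statement of Results}

\subsubsection{Approximate Values Suffice}

For $t\in(0,1)$, let $A(t)$ be the least power of two that is at least $32L/t$.

\begin{theorem}\label{thm:main}
Let $T,T_\Phi\ge2$ and $\eps,\delta,\kappa\in(0,1)$. Let $\mu$ and $g^*:\{0,1\}^n\to\Delta_L$ be arbitrary.
\begin{enumerate}
\item Put $A=A(\min\{\eps,\delta\})$ and $N=A^8$. There is a function $s\in\ind(g^*;T,\eps)\cap\Time(T')$ with values in $G_N$, where
\[
T'=O\left(\frac{T\log L}{\eps^2}\right)+n\,T_\Phi\log T_\Phi\cdot\poly(L,1/\eps,1/\delta),
\]
such that every convex $\varphi:\Delta_L\to[0,1]$ with $\Val_N(\varphi)\le T_\Phi$ satisfies
\begin{equation}\label{eq:forward}
\Ent_\varphi(s)-\Ent_\varphi(g^*)\ \ge\ \D^{1/N}_\varphi(g^*\|s)-\delta\ \ge\ \D_\varphi(g^*\|s)-\delta.
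\end{equation}

\item Conversely, put $A=A(\min\{\kappa,\delta\})$ and $N=A^8$. There is $T''=T+O(LT_\Phi)+L\cdot\polylog A$ such that every convex $\varphi:\Delta_L\to[0,1]$ with $\Val_N(\varphi)\le T_\Phi$ satisfies
\begin{equation}\label{eq:converse}
\Ent_\varphi(s)-\Ent_\varphi(g^*)\le\D^\kappa_\varphi(g^*\|g)+\delta
\end{equation}
for all $s\in\ind(g^*;T'',\delta/(4A))$ and all $g\in\Time(T)$.
\end{enumerate}
\end{theorem}

\subsubsection{Approximate Values Are Necessary}

Condition (i) below is a weak form of~\eqref{eq:forward}. Condition (ii) is the special case $g=g^*$ of~\eqref{eq:converse}.

\begin{theorem}\label{thm:necessity}
There is an absolute integer constant $c$ with the following property. Let $\varphi:\Delta_L\to[0,1]$ be convex, let $N\ge L$ be a power of two, and put $\eta=N^{-c}$ and $n=cL\log_2N$. Suppose that one of the following holds for a positive integer $S$.
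\begin{enumerate}
\item[(i)] For every $\mu$ on $\{0,1\}^n$ and every $g^*$, some $s\in\ind(g^*;cn,\eta)\cap\Time(S)$ has $\Ent_\varphi(s)\ge\Ent_\varphi(g^*)-\eta$.
\item[(ii)] For every $\mu$ on $\{0,1\}^n$, every $g^*\in\Time(cn)$, and every $s\in\ind(g^*;S,1/S)$,
\[
\Ent_\varphi(s)-\Ent_\varphi(g^*)\le\D^\eta_\varphi(g^*\|g^*)+\eta.
\]
\end{enumerate}
Then $\Val_N(\varphi)\le\poly(S,N)$.
\end{theorem}

Together, the two theorems give the exact characterization. In its statement, $p=p(k)$ and $q=q(k)$ are polynomials taking integer values at least $2$.

\begin{theorem}\label{thm:iff}
For $k\ge1$, let $\varphi=\varphi_k:\Delta_{L(k)}\to[0,1]$ be convex, where $L(k)\le\poly(k)$. The following four statements are equivalent. Each is to be read with the prefix ``for every $p$ there is $q$ such that, for all $k$, all $n\le p$, and all $\mu,g^*$ on $\{0,1\}^n$.''
\begin{enumerate}
\item[(a)] $\Val_N(\varphi)\le q$ for every power of two $N$ with $L(k)\le N\le p$.
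\item[(b)] Some $s\in\ind(g^*;p,1/p)\cap\Time(q)$ has $\Ent_\varphi(s)-\Ent_\varphi(g^*)\ge\D^{1/q}_\varphi(g^*\|s)-1/p$.
\item[(c)] Some $s\in\ind(g^*;p,1/p)\cap\Time(q)$ has $\Ent_\varphi(s)\ge\Ent_\varphi(g^*)-1/p$.
\item[(d)] All $s\in\ind(g^*;q,1/q)$ and $g\in\Time(p)$ satisfy $\Ent_\varphi(s)-\Ent_\varphi(g^*)\le\D^{1/p}_\varphi(g^*\|g)+1/p$.
\end{enumerate}
They are also equivalent to (b) with the ordinary divergence $\D_\varphi$, for any choice of subgradients.
\end{theorem}

If the hypothesis of~\cite{HV25} holds with polynomial size at every inverse-polynomial accuracy, then (a) holds after normalization. This follows from their theorem and the implication (c)$\Rightarrow$(a), or directly from Lemma~\ref{lem:integrate}.

\subsubsection{Exponential Lower Bound}

Multicalibration handles all convex functions with bounded subgradients at an overhead of $(1/\eps)^{O(L)}$~\cite{CDV24,HV25}. For small $\eps$, Theorem~\ref{thm:necessity} shows that this is optimal up to the constant in the exponent.

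\begin{corollary}\label{cor:lower}
There is a constant $c'$ such that the following holds for all sufficiently large $L$ and all $0<\eps\le L^{-c'}$. There are $n=O(L\log(1/\eps))$, a pair $\mu,g^*$ on $\{0,1\}^n$, and a convex $\varphi:\Delta_L\to[0,1]$ with $\nabla\varphi(v)\in[0,1]^L$ for all $v$, such that every $s\in\ind(g^*;O(n),\eps)$ with $\Ent_\varphi(s)\ge\Ent_\varphi(g^*)-\eps$ has circuit size $(1/\eps)^{\Omega(L)}$.
\end{corollary}

\subsection{Proof Idea: Calibration Away from the Kinks}

Hu and Vadhan observed that
\[
\D_\varphi(g^*\|s)-\bigl(\Ent_\varphi(s)-\Ent_\varphi(g^*)\bigr)=\ip{s-g^*,\nabla\varphi\circ s}.
\]
They make the right side small by using $\nabla\varphi$ as a test in a boosting algorithm. We have only a circuit $C$ for approximate values, so we use its finite differences as tests. These can be far from the true subgradient near a kink of $\varphi$.

For a fixed $\varphi$, a random perturbation usually avoids the kinks. Here, however, $s$ must be deterministic, and $\varphi$ is chosen afterwards from an uncountable family. We therefore attach to each finite difference an error bound that depends only on $C$ and is valid for \emph{all} nearby subgradients of \emph{all} convex functions that $C$ approximates. A union bound over circuits then fixes one small table of perturbations for the whole family.

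Since the subgradients are unbounded, we must also pay for moving the simulator. We move it only by mixing in a small multiple of another distribution. Convexity bounds the cost of such a move, on the side that matters, by the range of $\varphi$.

For necessity, we let $x$ encode a query about $\varphi$. Under (i), $x$ encodes a linear function $h$, and a simulator must nearly maximize $\ip{v,h}-\varphi(v)$. Under (ii), $x$ encodes a point $v$, and the distinguishers that prevent an entropy gain combine into an approximate supporting hyperplane at $v$. Either ability suffices to evaluate $\varphi$.

\subsection{Examples}\label{sec:examples}

\paragraph{Entropies built from sums.}
Write $v^\downarrow$ for the decreasing rearrangement of $v$.

\begin{corollary}\label{cor:standard}
For all $\mu,g^*,T,\eps,\delta$ there is one $s\in\ind(g^*;T,\eps)$ of size $O(T\eps^{-2}\log L)+n\cdot\poly(L,1/\eps,1/\delta)$ such that
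\[
\Ent_\varphi(s)-\Ent_\varphi(g^*)\ge\D_\varphi(g^*\|s)-\delta\,(\sup\varphi-\inf\varphi)
\]
for every convex $\varphi:\Delta_L\to\R$ of the form $G(\sum_yf_y(v_y))$ or $G(\sum_yf_y(v^\downarrow_y))$, where $G$ is monotone and the real functions $f_y$ are arbitrary.
\end{corollary}

\begin{proof}
Normalize $\varphi$ to take values in $[0,1]$. By changing signs, assume that $G$ is nondecreasing. In the second form, first sort $v$. On $G_N$, each predicate $\varphi(v)\ge j/N$ is a linear threshold function of the $m=LN$ bits $\mathbf 1[Nv_y=i]$. Every threshold function of $m$ bits has integer weights and threshold of $O(m\log m)$ bits~\cite{MTT61}. Summing the predicates for $j=1,\dots,N$ computes $\lfloor N\varphi(v)\rfloor$. Hence $\Val_N(\varphi)\le\poly(L,N)$, and Theorem~\ref{thm:main} applies.
\end{proof}

This family contains Shannon entropy, min-entropy, guessing entropy, and the Tsallis entropies of all positive orders. It also contains the functions $\pm\|v\|_\alpha$ that underlie conditional R\'enyi entropy.

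\paragraph{Easy values with hard subgradients.}
Let $n$ be a large power of two, $L=n+3$, and $\mu$ uniform. For $\omega:\{0,1\}^n\to\{\pm1\}$, define
\[
g(x)=\Bigl(\frac14,\frac14,\frac{1+x_1}{8n},\dots,\frac{1+x_n}{8n},\ \ast\Bigr),\qquad
g^*(x)=g(x)+\frac{\omega(x)}4(\be_1-\be_2),
\]
where $\ast$ makes the coordinates sum to one. For random $\omega$ and a fixed distinguisher, Hoeffding's inequality bounds the probability of advantage above $2^{-n/4}$ by $2\exp(-2^{n/2+1})$. By a union bound, we can fix $\omega$ so that $g\in\ind(g^*;2^{n/4},2^{-n/4})$.

Let $\chi$ be a polynomial in $v_3,\dots,v_{n+2}$ with $\chi(g(x))=\omega(x)$, and let $Q(v)=\sum_{y\ge3}v_y^2$. Choose $\zeta>0$ so small that, on $\Delta_L$, both $Q\pm\zeta\chi$ are convex and $\zeta|\chi|,\zeta\|\nabla\chi\|_\infty\le2^{-n}$. Then
\[
\varphi(v)=\tfrac13\bigl(|v_1-v_2+\zeta\chi(v)|+Q(v)\bigr)
\]
is a maximum of two convex functions with gradients in $[-1,1]^L$, and it takes values in $[0,1]$. Ignoring $\zeta\chi$ shows that $\Val_N(\varphi)\le\poly(n)$ for $N\le2^n$.

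At $g(x)$, the function $\varphi$ is differentiable and its first two partial derivatives differ by $2\omega(x)/3$. Approximating a subgradient within $1/4$ thus reveals $\omega(x)$, which distinguishes $g$ from $g^*$. So every choice of subgradients needs circuits of size $2^{\Omega(n)}$. For this entropy, the size bound of~\cite{HV25} is exponential and ours is polynomial.

The same example shows why~\eqref{eq:converse} uses the robust divergence. Direct substitution gives $\Ent_\varphi(g)-\Ent_\varphi(g^*)=1/6$ and $\D_\varphi(g^*\|g)=0$. The pseudoentropy gap is at least $1/6$, although an efficient model has ordinary divergence zero.

\section{Preliminaries}

\subsection{Convex Analysis}

From now on, $\varphi:\Delta_L\to[0,1]$ is convex. For $\beta>0$, let $\Delta_L^\beta$ be the set of points of $\Delta_L$ with all coordinates at least $\beta$. Subgradients exist at these points. Adding a multiple of the all-ones vector to a subgradient gives another subgradient.

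\begin{lemma}\label{lem:lipschitz}
If $v\in\Delta_L^\beta$ and $h\in\partial\varphi(v)$, then $\max_yh_y-\min_yh_y\le1/\beta$. Consequently, $|\ip{u-w,h}|\le\|u-w\|_1/(2\beta)$ for all $u,w\in\Delta_L$, and $\varphi$ is $1/(2\beta)$-Lipschitz in $\ell_1$ on $\Delta_L^\beta$.
\end{lemma}

\begin{proof}
The point $v+\beta(\be_y-\be_{y'})$ lies in $\Delta_L$, so the subgradient inequality gives $\beta(h_y-h_{y'})\le1$. Shifting $h$ so that $\|h\|_\infty\le1/(2\beta)$ proves the second claim. The third follows by applying the subgradient inequality at each of the two points being compared.
\end{proof}

The Fenchel--Young divergence of $v\in\Delta_L$ and $h\in\R^L$ is
\[
\Gamma(v,h)=\sup_{w\in\Delta_L}\bigl(\varphi(v)-\varphi(w)+\ip{w-v,h}\bigr).
\]
It is convex in each argument, is $2$-Lipschitz in $h$ for the $\ell_\infty$ norm, and lies in $[0,1+2\|h\|_\infty]$. It vanishes exactly when $h\in\partial\varphi(v)$. Moreover, $\inf_v\Gamma(v,h)=0$ and
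\begin{equation}\label{eq:gamma}
\Gamma(v,h)-\Gamma(u,h)=\varphi(v)-\varphi(u)+\ip{u-v,h}.
\end{equation}

We use the minimax theorem in the following form~\cite{Fan53}. If $F_1,\dots,F_m$ are bounded convex functions on a nonempty convex set $\mathcal K$, then
\begin{equation}\label{eq:minimax}
\inf_{a\in\mathcal K}\max_iF_i(a)=\max_{\pi\in\Delta_m}\inf_{a\in\mathcal K}\sum_i\pi_iF_i(a).
\end{equation}

\subsection{Enhanced Regularity with Two Accuracies}

A \emph{test} is a function $\tau:\{0,1\}^n\times\Delta_L\to[-1,1]^L$ computed by a circuit from $x$ and the leading bits of $v$. Write $\tau_p(x)=\tau(x,p(x))$. The next lemma is the Enhanced Regularity/Leakage-Simulation Lemma of~\cite{HV25}, run with two step sizes. Its proof is in Appendix~\ref{app:boost}.

\begin{lemma}\label{lem:boost}
For $i=1,2$, let $\cM_i$ be a family of tests of size at most $T_i$, and let $\alpha_i\in(0,1/2)$. For all $\mu,g^*$ there is $p:\{0,1\}^n\to\Delta_L$ with $\ip{p-g^*,\tau_p}\le\alpha_i$ for both $i$ and all $\tau\in\cM_i$. Its circuit size is
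\[
O\bigl((T_1\alpha_1^{-2}+T_2\alpha_2^{-2})\log L\bigr)+L\cdot\poly(1/\alpha_1,1/\alpha_2,\log L).
\]
\end{lemma}

\section{Certified Subgradients from Approximate Values}\label{sec:gradients}

Fix a power of two $A\ge32L$, and set
\[
N=A^8,\qquad \gamma=4L/A\le1/8,\qquad \rho=A^{-5},\qquad d_y=\be_y-\be_L\quad(y<L).
\]

\subsection{Moving into the Interior}

For $v\in\Delta_L$, define
\[
\sigma(v)_y=\frac{\bigl\lfloor(1-\gamma)\lfloor Av_y\rfloor\bigr\rfloor+4}{A}\quad(y<L),\qquad
\sigma(v)_L=1-\sum_{y<L}\sigma(v)_y.
\]
This map has circuits of size $L\cdot\polylog A$. For $y<L$, the difference $\sigma(v)_y-(1-\gamma)v_y$ lies in $[2/A,4/A]$. The $L$ differences sum to $\gamma=4L/A$, so the last one is at least $4/A$. Thus
\begin{equation}\label{eq:sigma}
\sigma(v)_y\ge(1-\gamma)v_y+2/A\quad\text{for all }y.
\end{equation}
Our perturbations come from the set
\[
\cZ=\Bigl\{\rho\sum_{y<L}k_yd_y\ :\ k_y\in\{0,1,\dots,A^3-1\}\Bigr\}.
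\]
Consider a point $w=\sigma(v)+z+t\rho d_y+e$, where $z\in\cZ$, $|t|\le1$, and $e$ has coordinate sum zero and $\|e\|_1\le1/N$. Its $\ell_\infty$ distance from $\sigma(v)$ is at most $LA^{-2}+A^{-5}+A^{-8}\le1/A$. By~\eqref{eq:sigma}, every such point satisfies
\begin{equation}\label{eq:near}
w\in\Delta_L^{1/A}\qquad\text{and}\qquad w=(1-\gamma)v+\gamma w'\ \text{ for some }w'\in\Delta_L.
\end{equation}
In particular, $\varphi$ is $(A/2)$-Lipschitz on these points. Write $\partial^*\varphi(a)$ for the union of $\partial\varphi(w)$ over all $w\in\Delta_L$ with $\|w-a\|_1\le1/N$.

\begin{lemma}\label{lem:move}
Let $u,v\in\Delta_L$, $z\in\cZ$, and $a=\sigma(v)+z$. Then $a\in G_N$, $\|a-v\|_1\le2\gamma$, and
\[
\D^{1/N}_\varphi(u\|a)\le\varphi(u)-\varphi(a)+3\gamma+\sup_{h\in\partial^*\varphi(a)}\ip{v-u,h}.
\]
\end{lemma}

\begin{proof}
The coordinates of $a$ are multiples of $\rho$, so the first two claims follow from~\eqref{eq:near}. Let $\|w-a\|_1\le1/N$ and $h\in\partial\varphi(w)$, and take $w'$ as in~\eqref{eq:near}. Then
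\[
\ip{w-v,h}=\frac{\gamma}{1-\gamma}\ip{w'-w,h}\le\frac{\gamma}{1-\gamma}\bigl(\varphi(w')-\varphi(w)\bigr)\le2\gamma.
\]
Also $\varphi(a)-\varphi(w)\le A/(2N)\le\gamma$. Substitute both bounds into
\[
\varphi(u)-\varphi(w)-\ip{u-w,h}=\varphi(u)-\varphi(w)+\ip{w-v,h}+\ip{v-u,h}.\qedhere
\]
\end{proof}

\subsection{Finite Differences and Their Error}

For a circuit $C$, put $r_C(a)_L=0$ and
\begin{align*}
r_C(a)_y&=\frac{C(a+\rho d_y)-C(a)}{\rho}\qquad(y<L),\\
q_C(a)&=\frac2{A^2}+\max_{y<L}\bigl|r_C(a)_y-r_C(a-\rho d_y)_y\bigr|.
\end{align*}
For $a=\sigma(v)+z$, these expressions evaluate $C$ only on $G_N$. If $C$ has size $T_\Phi$ and $z$ is fixed, then $v\mapsto r_C(\sigma(v)+z)$ has circuits of size
\begin{equation}\label{eq:testsize}
O(LT_\Phi)+L\cdot\polylog A.
\end{equation}

The following lemma is a discrete form of the smoothing argument of~\cite{LSV18}. What matters for us is that its error bound $q_C$ is determined by $C$ alone.

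\begin{lemma}\label{lem:certify}
Suppose that $C$ $N$-approximates $\varphi$. Let $v\in\Delta_L$, $z\in\cZ$, and $a=\sigma(v)+z$.
\begin{enumerate}
\item $\|r_C(a)\|_\infty\le2A$ and $0\le q_C(a)\le3A$.
\item $|\ip{u-u',h-r_C(a)}|\le2q_C(a)$ for all $h\in\partial^*\varphi(a)$ and $u,u'\in\Delta_L$.
\item If $z$ is uniform in $\cZ$, then $\E_z\,q_C(\sigma(v)+z)\le1/A$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $m_y(w)=(\varphi(w+\rho d_y)-\varphi(w))/\rho$. At $a$ and at $a-\rho d_y$, the Lipschitz bound gives $|m_y|\le A$. At these points, $r_C(\cdot)_y$ differs from $m_y$ by at most $2/(N\rho)=2A^{-3}$. This proves Item 1.

Let $h\in\partial\varphi(w)$ with $\|w-a\|_1\le1/N$. The subgradient inequality at $w\pm\rho d_y$ gives
\[
m_y(w-\rho d_y)\le h_y-h_L\le m_y(w).
\]
Replacing $w$ by $a$ changes each outer term by at most $A/(N\rho)=A^{-2}$. Hence
\[
r_C(a-\rho d_y)_y-2A^{-2}\le h_y-h_L\le r_C(a)_y+2A^{-2}.
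\]
It follows that $|h_y-h_L-r_C(a)_y|\le q_C(a)$ for all $y$, including $y=L$. Since $u-u'$ has coordinate sum zero and $\ell_1$ norm at most $2$, Item 2 follows.

For Item 3, convexity gives $m_y(a)-m_y(a-\rho d_y)\ge0$. Fix all coefficients of $z$ except $k_y$. The sum of this difference over the $A^3$ values of $k_y$ telescopes and is at most $2A$, so its mean is at most $2A^{-2}$. Bounding the maximum in $q_C$ by a sum yields
\[
\E_z\,q_C(a)\le2A^{-2}+(L-1)(2A^{-2}+4A^{-3})\le3L/A^2\le1/A.\qedhere
\]
\end{proof}

\section{Pseudoentropy Characterization from Approximate Values}

\subsection{The Universal Simulator}

\begin{proof}[Proof of Theorem~\ref{thm:main}, Item 1]
Use the notation of Section~\ref{sec:gradients}, noting that $\gamma\le\min\{\eps,\delta\}/8$. Let $\cC$ be the set of circuits of size at most $T_\Phi$ that $N$-approximate some convex function $\Delta_L\to[0,1]$. Choose a power of two $M=O(A^2\delta^{-2}T_\Phi\log T_\Phi)$ such that
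\begin{equation}\label{eq:M}
|\cC|\cdot\exp\bigl(-\delta^2M/(3136A^2)\bigr)<1.
\end{equation}
Call $x$ \emph{heavy} if $\mu(x)>1/M$, and \emph{light} otherwise. There are fewer than $M$ heavy inputs, and on them we hardwire $s(x)=\sigma(g^*(x))$. Lemma~\ref{lem:move}, with $u=v=g^*(x)$ and $z=0$, shows that $\|s(x)-g^*(x)\|_1\le2\gamma$ and
\begin{equation}\label{eq:heavy}
\D^{1/N}_\varphi(g^*(x)\|s(x))\le\varphi(g^*(x))-\varphi(s(x))+3\gamma\qquad(x\text{ heavy}).
\end{equation}
If the light inputs have mass zero, set $s$ to a fixed point of $G_N$ on them, and we are done. Assume otherwise.

\emph{Step 1: calibration.} Apply Lemma~\ref{lem:boost} to $\mu$ conditioned on the light inputs. Let $\cM_1$ consist of the tests $\pm f(x)$ with $f$ of size at most $T$, and put $\alpha_1=\eps/2$. Let
\[
\cM_2=\bigl\{(x,v)\mapsto r_C(\sigma(v)+z)/(2A)\ :\ C\in\cC,\ z\in\cZ\bigr\},\qquad\alpha_2=\delta/(8A).
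\]
Call the resulting function $p$. For light $x$, define
\[
W_C(x,z)=\ip{p(x)-g^*(x),\,r_C(\sigma(p(x))+z)}+2q_C(\sigma(p(x))+z).
\]
By Lemma~\ref{lem:certify}, $W_C\in[-4A,10A]$. For each fixed $z$, the tests in $\cM_2$ bound the $\mu$-weighted sum of the first term by $\delta/4$. Item 3 of that lemma bounds the mean of the second term. Thus
\begin{equation}\label{eq:mean}
\sum_{x\text{ light}}\mu(x)\,\E_zW_C(x,z)\le\delta/4+2/A\qquad\text{for every }C\in\cC.
\end{equation}

\emph{Step 2: fixing the perturbations.} Let $b:\{0,1\}^n\to\{0,1\}^{\log_2M}$ be a random linear map over $\mathbb F_2$, and let $\mu_j$ be the mass of the light inputs with $b(x)=j$. Distinct inputs collide with probability $1/M$, so
\[
\E_b\sum_j\mu_j^2\le\sum_{x\text{ light}}\mu(x)^2+\frac1M\le\frac2M.
\]
Fix $b$ with $\sum_j\mu_j^2\le2/M$, and draw independent uniform $z_j\in\cZ$, one for each $j$.

For fixed $C$, the quantity $\sum_{x\text{ light}}\mu(x)W_C(x,z_{b(x)})$ is a sum of $M$ independent variables. The $j$-th lies in an interval of length $14A\mu_j$. By Hoeffding's inequality, the sum exceeds its mean by more than $\delta/4$ with probability at most $\exp(-\delta^2M/(3136A^2))$. By~\eqref{eq:M} and~\eqref{eq:mean}, we can fix the $z_j$ so that
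\begin{equation}\label{eq:fixed}
\sum_{x\text{ light}}\mu(x)W_C(x,z_{b(x)})\le\delta/2+2/A\qquad\text{for all }C\in\cC.
\end{equation}
On light inputs, set $s(x)=\sigma(p(x))+z_{b(x)}$.

\emph{Step 3: verification.} In $\ell_1$, the function $s$ is within $2\gamma$ of $p$ on light inputs and within $2\gamma$ of $g^*$ on heavy ones. Every distinguisher of size $T$ therefore has advantage at most $\eps/2+2\gamma\le\eps$.

Now let $\varphi$ be any convex function into $[0,1]$ with $\Val_N(\varphi)\le T_\Phi$, and let $C\in\cC$ approximate it. Lemma~\ref{lem:move} and Item 2 of Lemma~\ref{lem:certify} give
\[
\D^{1/N}_\varphi(g^*(x)\|s(x))\le\varphi(g^*(x))-\varphi(s(x))+3\gamma+W_C(x,z_{b(x)})\qquad(x\text{ light}).
\]
Average this inequality together with~\eqref{eq:heavy}, and apply~\eqref{eq:fixed}. We get
\[
\D^{1/N}_\varphi(g^*\|s)\le\Ent_\varphi(s)-\Ent_\varphi(g^*)+3\gamma+\delta/2+2/A.
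\]
The last three terms sum to at most $3\delta/8+\delta/2+\delta/32<\delta$. As $s$ has positive coordinates, both inequalities in~\eqref{eq:forward} follow.

Finally, Lemma~\ref{lem:boost} and~\eqref{eq:testsize} show that $p$ has size $O(T\eps^{-2}\log L)+T_\Phi\cdot\poly(L,1/\eps,1/\delta)$. The map $b$, the table of the $z_j$, and the table of heavy inputs take $O(M(n+\log M+L\log N))$ gates. Since $\log M=O(\log T_\Phi+\log A)$, the only term needing comment is $M\log M$, which pays for addressing the table of the $z_j$. A binary decoder does this with $O(M)$ gates, so that term can be dropped. The total is at most $T'$.
\end{proof}

\subsection{The Reverse Direction}

\begin{proof}[Proof of Theorem~\ref{thm:main}, Item 2]
Let $C$ be a circuit of size at most $T_\Phi$ that $N$-approximates $\varphi$, and let $g\in\Time(T)$. By Item 3 of Lemma~\ref{lem:certify}, there is one $z\in\cZ$ such that $a(x)=\sigma(g(x))+z$ satisfies $\E_{x\sim\mu}q_C(a(x))\le1/A$. The point $a(x)$ has positive coordinates and lies within $2\gamma\le\kappa$ of $g(x)$.

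Fix $x$, omit it from the notation, and take $h\in\partial\varphi(a)$. For any $s$,
\begin{align*}
\varphi(g^*)-\varphi(s)&\le\varphi(g^*)-\varphi(a)-\ip{s-a,h}\\
&=\bigl(\varphi(g^*)-\varphi(a)-\ip{g^*-a,h}\bigr)+\ip{g^*-s,h}\\
&\le\D^\kappa_\varphi(g^*\|g)+\ip{g^*-s,r_C(a)}+2q_C(a).
\end{align*}
By~\eqref{eq:testsize}, the map $x\mapsto r_C(a(x))/(2A)$ is a distinguisher of size $T''$. For $s\in\ind(g^*;T'',\delta/(4A))$, the middle term therefore averages to at most $\delta/2$. The last term averages to at most $2/A\le\delta/2$.
\end{proof}

\section{Necessity of Approximate Values}

Fix $\varphi,N,\eta,n,S$ as in Theorem~\ref{thm:necessity}, and put
\[
\xi=\frac1{16N^3},\qquad V=G_{4N^3}\cap\Delta_L^{1/N}.
\]
We take $c$ large enough that $(2N+1)\eta\le\xi/8$, that the encodings below fit in $n$ bits, and that their decoding circuits have size at most $cn$. These circuits have size $O(n)$ with a constant independent of $c$. Recall that $2\le L\le N$.

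Call a circuit $R$ a \emph{support circuit} if $\Gamma(v,R(v))\le\xi$ for every $v\in V$. We first show that a support circuit lets us evaluate $\varphi$. We then construct one from each of (i) and (ii).

\subsection{From Supporting Hyperplanes to Values}

\begin{lemma}\label{lem:integrate}
If there is a support circuit of size $S'$, then $\Val_N(\varphi)\le\poly(S',N)$.
\end{lemma}

\begin{proof}
Fix $v_0\in G_N$ and hardwire $\varphi(v_0)$ to within $1/(4N)$. Given $v\in G_N$, put $J=4N^2$, $d=(v-v_0)/J$, and $v_j=v_0+jd\in V$ for $0\le j\le J$. Let $t_j=\varphi(v_{j+1})-\varphi(v_j)$. Lemma~\ref{lem:lipschitz} gives $|t_j|\le N/J=1/(4N)$.

Taking $w=v_{j-1}$ and $w=v_{j+1}$ in the definition of $\Gamma(v_j,R(v_j))$ yields
\[
t_{j-1}-\xi\le\ip{d,R(v_j)}\le t_j+\xi\qquad(1\le j<J).
\]
Summing these inequalities, we obtain
\[
\Bigl|\varphi(v)-\varphi(v_0)-\sum_{j=1}^{J-1}\ip{d,R(v_j)}\Bigr|\le\max_j|t_j|+J\xi\le\frac1{2N}.
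\]
The sum can be computed exactly in size $\poly(S',N)$.
\end{proof}

\subsection{From Simulators to Supporting Hyperplanes}

\begin{lemma}\label{lem:fromsim}
Under condition (i), there is a support circuit of size $\poly(S,N)$.
\end{lemma}

\begin{proof}
Let $\nu=\xi^2/(32N^2)$, and let $\cH$ be the set of vectors in $[-N,N]^L$ whose coordinates are multiples of $\nu$. Identify $\cH$ with a subset of $\{0,1\}^n$ by writing coordinates in binary. The function $f(h)=h/N$, extended by zero to other strings, is a distinguisher of size at most $cn$. For each $h\in\cH$, choose $g^*(h)$ with $\Gamma(g^*(h),h)\le\eta$, and extend $g^*$ arbitrarily.

For any $\mu$ supported on $\cH$, let $s$ be the simulator given by (i). By~\eqref{eq:gamma},
\[
\E_{h\sim\mu}\Gamma(s(h),h)\le\eta+\bigl(\Ent_\varphi(g^*)-\Ent_\varphi(s)\bigr)+N\ip{g^*-s,f}\le(N+2)\eta\le\xi/8.
\]
Both $\cH$ and $\Time(S)$ are finite. By the minimax theorem, there is a distribution over $s\in\Time(S)$ with $\E_s\Gamma(s(h),h)\le\xi/8$ for every $h\in\cH$.

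Draw $m=O(nN^2/\xi^2)$ independent samples $s_1,\dots,s_m$, with $m$ a power of two. Here $\Gamma\in[0,2N+1]$. By Hoeffding's inequality and a union bound, we can fix the samples so that $\frac1m\sum_i\Gamma(s_i(h),h)\le\xi/4$ for all $h\in\cH$. By convexity, the circuit $P=\frac1m\sum_is_i$ satisfies
\begin{equation}\label{eq:P}
\Gamma(P(h),h)\le\xi/4\qquad\text{for all }h\in\cH.
\end{equation}

We now minimize $\Gamma(v,\cdot)$ by projected subgradient descent. Let $\lambda=\xi/4$ and $I=8N^3/\xi^2$. On input $v\in V$, start from $h_1=0$. Obtain $h_{t+1}\in\cH$ from $h_t-\lambda(P(h_t)-v)$ by clipping each coordinate to $[-N,N]$ and rounding it toward zero to a multiple of $\nu$. Output $R(v)=\frac1I\sum_{t=1}^Ih_t$. This circuit has size $\poly(S,N)$.

By Lemma~\ref{lem:lipschitz}, there is $h^*\in\partial\varphi(v)\cap[-N,N]^L$. Equations~\eqref{eq:gamma} and~\eqref{eq:P}, followed by the subgradient inequality, give
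\begin{equation}\label{eq:regret}
\Gamma(v,h_t)\le\xi/4+\varphi(v)-\varphi(P(h_t))+\ip{P(h_t)-v,h_t}\le\xi/4+\ip{P(h_t)-v,h_t-h^*}.
\end{equation}
Clipping does not increase the distance to $h^*$, and rounding increases its square by at most $4NL\nu\le4N^2\nu$. Since $\|P(h_t)-v\|_2^2\le2$,
\[
\|h_{t+1}-h^*\|_2^2\le\|h_t-h^*\|_2^2-2\lambda\ip{P(h_t)-v,h_t-h^*}+2\lambda^2+4N^2\nu.
\]
Sum over $t$ and use $\|h^*\|_2^2\le N^3$. By~\eqref{eq:regret} and convexity of $\Gamma(v,\cdot)$,
\[
\Gamma(v,R(v))\le\frac\xi4+\frac{N^3}{2\lambda I}+\lambda+\frac{2N^2\nu}{\lambda}=\xi.\qedhere
\]
\end{proof}

\subsection{From Distinguishers to Supporting Hyperplanes}

\begin{lemma}\label{lem:fromdist}
Under condition (ii), there is a support circuit of size $\poly(S,N)$.
\end{lemma}

\begin{proof}
Identify $V$ with a subset of $\{0,1\}^n$ by writing coordinates in binary. Let $g^*(v)=v$, and send all other strings to a fixed point of $V$. Then $g^*\in\Time(cn)$. Lemma~\ref{lem:lipschitz}, with $\beta=1/(2N)$, gives $\D^\eta_\varphi(v\|v)\le2N\eta$ for $v\in V$. Hence, for any $\mu$ supported on $V$, condition (ii) implies
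\[
\Ent_\varphi(s)-\Ent_\varphi(g^*)\le\xi/2\qquad\text{for all }s\in\ind(g^*;S,1/S).
\]

Let $\cF$ be the finite set consisting of the distinguishers of size at most $S$, their negations, and zero. Then every $s:\{0,1\}^n\to\Delta_L$ satisfies
\[
\max_{f\in\cF}\ \bigl(\Ent_\varphi(g^*)-\Ent_\varphi(s)+S\ip{g^*-s,f}\bigr)\ge-\xi/2.
\]
Indeed, if $s\in\ind(g^*;S,1/S)$, take $f=0$. Otherwise some $f$ makes the last term exceed $1$, while the entropy difference is at least $-1$.

The expression being maximized is convex in $s$. By~\eqref{eq:minimax}, a single $\bar f$ in the convex hull of $\cF$ achieves the bound for all $s$. Optimizing $s(v)$ separately for each $v$ gives
\[
\E_{v\sim\mu}\Gamma(v,S\bar f(v))\le\xi/2.
\]
Such an $\bar f$ exists for every $\mu$ on $V$. Apply~\eqref{eq:minimax} again, now to the continuous convex functions $\bar f\mapsto\Gamma(v,S\bar f(v))$ on the compact convex hull of $\cF$. We obtain one $\bar f$ with $\Gamma(v,S\bar f(v))\le\xi/2$ for every $v\in V$.

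View $\bar f$ as the mean of a distribution on $\cF$. Draw $m=O(S^2\xi^{-2}\log(L|V|))$ samples from it, with $m$ a power of two. By Hoeffding's inequality and a union bound, we can fix the samples so that their average $\hat f$ satisfies $\|\hat f(v)-\bar f(v)\|_\infty\le\xi/(4S)$ on $V$. Since $\Gamma(v,\cdot)$ is $2$-Lipschitz, $R=S\hat f$ is a support circuit.
\end{proof}

Theorem~\ref{thm:necessity} follows from Lemmas~\ref{lem:integrate}, \ref{lem:fromsim}, and~\ref{lem:fromdist}.

\subsection{The Exact Characterization}

\begin{proof}[Proof of Theorem~\ref{thm:iff}]
Assume (a), and apply Theorem~\ref{thm:main} with $T=p$ and $\eps=\delta=\kappa=1/p$. The quantities $A$, $N$, $T_\Phi$, $T'$, and $T''$ are polynomially bounded in $k$. Any polynomial $q\ge\max\{T',T'',N,4Ap\}$ gives (d) and both versions of (b). Either version of (b) implies (c), because divergences are nonnegative.

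Assume (c) or (d), and let $p_0$ be the polynomial for which (a) is to be proved. Choose a polynomial $p\ge p_0^c+c^2p_0^2$ and the corresponding $q$. For any power of two $N$ with $L(k)\le N\le p_0$, the parameters of Theorem~\ref{thm:necessity} satisfy $cn\le p$ and $1/p\le\eta$. Thus (c) gives condition (i), and (d) with $g=g^*$ gives condition (ii), both with $S=q$. In either case $\Val_N(\varphi)\le\poly(q,p_0)$.
\end{proof}

\section{Exponential Lower Bound at Small Error}

\begin{proof}[Proof of Corollary~\ref{cor:lower}]
Let $K$ be the largest power of two with $(4K^2)^{-c}\ge\eps$, and put $N=4K^2$. For $c'$ large enough, $K\ge L^2$ and $K=(1/\eps)^{\Theta(1)}$. For each nonempty $B\subseteq G_K$, define
\[
\varphi_B(v)=\frac12+\max_{a\in B}\Bigl(\ip{v,a}-\frac{\|a\|_2^2}2\Bigr)
=\frac{1+\|v\|_2^2-\min_{a\in B}\|v-a\|_2^2}{2}.
\]
This function is convex and takes values in $[0,1]$. A maximizing $a\in[0,1]^L$ is a subgradient.

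Distinct points of $G_K$ have squared distance at least $2/K^2$. So, at any point of the symmetric difference of $B$ and $B'$, the values of $\varphi_B$ and $\varphi_{B'}$ differ by at least $1/K^2=4/N$. As $G_K\subseteq G_N$, no circuit $N$-approximates both functions. Moreover,
\[
|G_K|=\binom{K-1}{L-1}\ge(K/L)^{L-1}\ge K^{(L-1)/2}.
\]
There are $2^{|G_K|}-1$ choices of $B$. Counting circuits gives one with $\Val_N(\varphi_B)\ge K^{\Omega(L)}$.

By Theorem~\ref{thm:necessity}, for sufficiently large $L$, condition (i) fails for $\varphi_B$ with some $S=K^{\Omega(L)}=(1/\eps)^{\Omega(L)}$. Since $\eps\le N^{-c}$, the pair $\mu,g^*$ witnessing this failure has the required property.
\end{proof}

\appendix
\section{Deferred Proof of Lemma~\ref{lem:boost}}\label{app:boost}

\begin{proof}
We follow the multiplicative-weights argument of~\cite{HV25}. Round each $\alpha_i$ down to a power of two, and let $\alpha=\min\{\alpha_1,\alpha_2\}$. We use the softmax lemma of~\cite{HV25}: for $B\ge2$ and $\theta\in[-B,B]^L$ given in binary, a circuit of size $L\cdot\poly(B,\log(1/\alpha),\log L)$ outputs a point of $\Delta_L$ within $\ell_1$ distance $\alpha/8$ of $\softmax(\theta)$. Here $\softmax(\theta)_y=e^{\theta_y}/\sum_{y'}e^{\theta_{y'}}$.

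Maintain a function $\theta:\{0,1\}^n\to\R^L$, initially zero, and let $p(x)$ be this approximation to $\softmax(\theta(x))$. While some $\tau\in\cM_i$ has $\ip{p-g^*,\tau_p}>\alpha_i$, let $t$ be $\tau_p$ rounded toward zero to multiples of $\alpha_i/16$. Replace $\theta$ by $\theta-\alpha_it$ and recompute $p$.

The potential
\[
\Psi(\theta)=\E_{x\sim\mu}\Bigl[\ln\sum_ye^{\theta(x)_y}-\ip{g^*(x),\theta(x)}\Bigr]
\]
is nonnegative and starts at $\ln L$. Before an update of type $i$, the two approximations each cost at most $\alpha_i/8$, so $\ip{\softmax\circ\theta-g^*,t}\ge3\alpha_i/4$. Hoeffding's lemma gives
\[
\Psi(\theta-\alpha_it)\le\Psi(\theta)-\alpha_i\ip{\softmax\circ\theta-g^*,t}+\alpha_i^2/2\le\Psi(\theta)-\alpha_i^2/4.
\]
Thus there are at most $4\alpha_i^{-2}\ln L$ updates of type $i$, and the final $p$ passes all tests.

Throughout, the coordinates of $\theta$ are multiples of $\alpha^2/16$ of absolute value at most $B=8\alpha^{-1}\ln L$, so they can be stored exactly. An update of type $i$ appends one test of size $T_i$ and $L\cdot\poly(1/\alpha,\log L)$ further gates to the circuit computing $(\theta,p)$. Summing over the updates gives the size bound.
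\end{proof}

\end{document}
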